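# Learning Hamiltonian Dynamics from Arbitrarily Large Time Steps in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Hamiltonian dynamics can be learned from pairs of states separated by an arbitrarily large time step $T$, at a cost polynomial in $T$. Consider a real-analytic Hamiltonian with $n$ degrees of freedom on a bounded energy domain. From $O((T+\log(1/\varepsilon))^{2n})$ pairs, with steps drawn from $[T,T+1]$ and $O(T+\log(1/\varepsilon))$ correct digits, we recover the Hamiltonian vector field and its flow up to time $T$ with uniform error $\varepsilon$. This number of pairs is optimal up to a constant factor. Training consists of linear systems and ODE solves and takes, for fixed $n$, polynomially many arithmetic operations. No integrability, ergodicity, separability or initial guess is assumed. For a single fixed step outside a small resonance set, the same algorithm learns the flow map in polynomial time on all but a small fraction of the domain.

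## 1 Introduction

A conservative system with state $x=(q,p)\in\mathbb R^{2n}$ is described by a Hamiltonian $H$ through
$$\dot x=X_H(x):=J\nabla H(x),\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.$$
Its flow $\Phi_H^t$ is symplectic and preserves volume. A function $F$ changes along this flow at the rate $\{F,H\}:=\nabla F^\top J\nabla H$, so $H$ itself is conserved.

Our goal is to learn the dynamics from snapshots $y_j\approx\Phi_H^{t_j}(x_j)$ when all steps $t_j$ are close to a large macro step $T$. Herkert, Ehring and Haasdonk [1, 2] reduce this task to gradient Hermite–Birkhoff (HB) interpolation of a generating function, which makes training linear. For non-quadratic $H$, they guarantee that the target exists only for $T<\log 2/\sup\|\nabla^2H\|$.

Large steps cause a second difficulty, which does not depend on how the map is parametrized. A single saddle point makes the derivatives of $\Phi_H^T$ grow exponentially in $T$, and the usual approximation bounds grow with them. Fitting a Hamiltonian $F$ through $\Phi_F^{t_j}(x_j)\approx y_j$ avoids approximating the map, but it is a nonconvex problem with exponentially large derivatives.

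The central idea of this work is to remove this sensitivity by searching only among conserved quantities. We first impose the linear conditions $F(y_j)=F(x_j)$. They do not determine $H$, because every function of $H$ and every other integral of motion satisfies them. They do force $\{F,H\}\approx0$, and for commuting Hamiltonians
$$\Phi_F^{-t}\circ\Phi_H^t=\Phi_{H-F}^t .$$
Running the model backwards from $y_j$ therefore gives an *echo* $z_j$ in which the instabilities of the two flows cancel. Once $H-F$ is of order $1/T$, we have $z_j-x_j\approx t_jX_{H-F}(x_j)$, so each echo is an HB datum for the remaining error. On a small cube, the required initial accuracy can be reached by trying polynomially many cubic polynomials.

Earlier methods learn either the Hamiltonian [3] or a symplectic map [4, 5]. The closest finite-sample theory is due to Hu, Martín de Diego, Ortega and Vaquero [6]. It treats noisy data, but needs a sufficiently small step and has a bias of the order of a power of that step. Exploding gradients in the training of chaotic models are analyzed in [7].

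Both of our ingredients have precedents in quantum Hamiltonian learning. Li, Zou and Hsieh [8] and Cedillo Vayson de Pradenne, Cotler and Huang [9] use energy conservation as a linear system. This gives $H$ up to scale under a gap condition that excludes other conserved quantities. No such gap is available here, since $H^2$ is analytic too. Undoing the evolution with the current model is used in [10, 11], and controlled experiments with long evolution times are studied in [12]. Those protocols interact with the system, whereas our data are passive. Randomizing the step against aliasing is a classical device [13]. To our knowledge, no earlier method learns general nonlinear Hamiltonian systems at a cost polynomial in the step.

Our key contributions are the following.

1. For steps drawn from $[T,T+1]$, we recover the Hamiltonian and its flow in polynomial time (Theorem 1). The training states may be confined to a small part of phase space.
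2. For one fixed step, as in [1], we learn the flow map in polynomial time outside a small set of resonant steps (Theorem 2).
3. We prove that the sample size in Theorem 1 is optimal in both $T$ and $\varepsilon$ (Theorem 5).
4. If the kinetic energy is known, one linear system recovers the potential, with sample size and noise tolerance independent of $T$ (Corollary 1).

Section 2 gives the setting, the algorithm and the main results. Section 3 proves them, and Section 4 proves the lower bound. Section 5 discusses limitations. Three auxiliary lemmas are proved in the appendix.

## 2 Background on Generalized Kernel Interpolation and Main Results

Let $d=2n$ and $Q=[-1,1]^d$. We write $B_r(x)$ for the real cube of half-width $r$ about $x$, and $P_r(x)$ for the complex polydisc of radius $r$. Fix $\rho>1$ and set
$$\varphi_\alpha(x)=\rho^{-|\alpha|}\prod_{i=1}^d\cos(\alpha_i\arccos x_i),\qquad \alpha\in\mathbb N_0^d .$$
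These polynomials form an orthonormal basis of the reproducing kernel Hilbert space with kernel $\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$. We denote its norm by $\|\cdot\|$. Every function analytic near $Q$ belongs to this space if $\rho$ is close enough to $1$.

Let $\Pi_D$ be the space of polynomials of total degree at most $D$, let $N=\dim\Pi_D\le(D+1)^d$, and let $F_D$ be the orthogonal projection of $F$ onto $\Pi_D$. On the product of Bernstein ellipses with parameter $\sqrt\rho$ we have $|\varphi_\alpha|\le\rho^{-|\alpha|/2}$. By Cauchy's estimates, there is thus $r_0\in(0,1]$ such that, on $U=\bigcup_{x\in Q}P_{r_0}(x)$,
$$\|F\|_{C^4(U)}\le C\|F\|,\qquad \|F-F_D\|_{C^4(U)}\le C\eta\|F\|,\qquad \eta:=\rho^{-D/4}.\tag{1}$$

**Definition 1 (Admissible Hamiltonian).** Fix $a,b>0$ and $x_*\in Q$. We call $H$ *admissible* if $\|H\|\le1$ and, for some energy $E$,
$$H\ge E+a\ \text{ on }\partial Q,\qquad B_b(x_*)\subset\Omega:=\{x\in Q:H(x)<E\}.$$

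The set $\Omega$ is invariant under the flow. After rescaling space and time, the definition covers every energy domain of every radially unbounded analytic Hamiltonian, such as the spring–mass chain of [1]. It also covers the pendulum at energies below the separatrix. The learner knows only $n,\rho,a,b$ and $x_*$.

The data are independent, identically distributed triples $(x_j,t_j,y_j)$ with
$$|y_j-\Phi_H^{t_j}(x_j)|\le\eta .$$
For $T>1$ we consider two sampling scenarios.

- **Scenario A (fixed step).** All $t_j$ equal $T$, and $x_j$ is uniform on $\Omega$. We assume a cone condition: each point of $\Omega$ lies in a convex subset of $\Omega$ that contains a ball of radius $b$. This holds for small $b$ if $E$ is a regular value.
- **Scenario B (random step).** The pair $(x_j,t_j)$ is uniform on $S\times[T,T+1]$, where $S$ is any measurable set with $B_b(x_*)\subset S\subset\Omega$.

For $\varepsilon,\delta\in(0,\frac12)$ put
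$$\Lambda=\lceil T\rceil+\log\frac1{\varepsilon\delta},\qquad D=\lceil K\Lambda\rceil .$$
The positive constants $C,c$ and $\theta\le1$ depend only on $n,\rho,a,b$ and may change from line to line. They do not depend on $K$, which is chosen after them. Hence, for large $K$, we may use
$$CD^Ce^{C\Lambda}\eta^\theta\le\eta^{\theta/2}\le e^{-\Lambda}.\tag{2}$$
Note that $T$, $1/\varepsilon$ and $1/\delta$ are at most $e^\Lambda$.

We need three auxiliary facts. The first is a form of the known propagation of smallness for analytic functions [14].

**Lemma 1 (Propagation of smallness).** Let $f$ be holomorphic with $|f|\le1$ on $U$, and real at real points. For $0<m\le1$ set $R_m=mr_0/(24d\,4^d)$.

(a) Let $x\in Q$ and $r\le R_m$. If $|f|\le s$ on a subset of $B_r(x)$ of relative volume at least $m$, then $|f|\le r^{-k}s+2^{1-k}$ on $P_{R_m}(x)$ for every integer $k\ge1$.

(b) If $|f|\le s$ on a subset of $Q$ of relative volume at least $m$, then $|f|\le Cs^\theta$ on $Q$. Here $C$ and $\theta$ also depend on $m$.

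**Lemma 2 (Random sampling).** Let $V$ be a linear space of measurable functions on a probability space with measure $\mu$, and let $0<\beta\le\frac14$. Let $\operatorname{rms}(f)$ be the root mean square of $f$ over at least $C\beta^{-2}(\dim V+\log(1/\delta))$ independent samples. With probability at least $1-\delta/10$,
$$\mu\big(|f|>\beta^{-1/2}\operatorname{rms}(f)\big)\le2\beta\qquad\text{for all }f\in V.$$

**Lemma 3 (Small values and small velocities).** Let $u$ be a curve in Euclidean space, defined on a unit interval, with $|u''|\le L$ and $L\ge1$. For $0<s\le1$, the set where $|u|\le s$ and $|u'|\ge32\sqrt{Ls}$ has measure at most $\frac14$.

We abbreviate $B_r=B_r(x_*)$ and $P_r=P_r(x_*)$. After decreasing $b$, we may assume $B_{2b}\subset\Omega$, $4b\le R_{1/2}$ and $b\le r_0^2/2$.

### 2.1 The training algorithm

We use $M$ triples for training and $M$ more for validation. The conservation conditions enter through the following norm on $\Pi_D$:
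$$\|F\|_*^2=\|F\|^2+\frac1{M\eta^2}\sum_{j=1}^M\big(F(y_j)-F(x_j)\big)^2 .$$
This is the regularized form of generalized interpolation with the functionals $\delta_{y_j}-\delta_{x_j}$. Energy conservation and (1) give $\|H_D\|_*\le A_0$ for a constant $A_0$.

Closeness near $x_*$ is measured by the quadratic seminorm
$$[F]_r^2=r^{-4}\sum_{|\alpha|\ge1}\Big((4r)^{|\alpha|}\,\frac{\partial^\alpha F(x_*)}{\alpha!}\Big)^2,\qquad 0<r\le b .$$
The Cauchy–Schwarz inequality and Parseval's identity give
$$\sup_{B_{2r}}\max\big\{r^{-1}|\nabla F|,\ \|\nabla^2F\|_2\big\}\le C_0[F]_r,\qquad [F]_r\le Cr^{-1}\sup_{P_{4r}}|\nabla F|.\tag{3}$$
We fix the parameters
$$A=\sqrt{A_0^2+5},\qquad \vartheta=\frac1{8(A+1)},\qquad \zeta=\frac{\vartheta}{C_0(A+1)(T+1)},\qquad r_1=\min\{b,c\sqrt\zeta\},\qquad \nu=\eta^{\theta_1},$$
where $\theta_1$ is provided by Lemma 4 below.

By (1) and (3), the cubic Taylor polynomial of $H$ at $x_*$ is within $Cr_1^2$ of $H$ in $[\cdot]_{r_1}$. This is at most $\zeta/2$ for small $c$. Let $\mathcal G$ be the set of cubic polynomials whose coefficients lie on a grid of spacing $c\zeta r_1$ in $[-C,C]$. Then
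$$|\mathcal G|\le(CT)^C,\qquad \min_{F\in\mathcal G}\,[H-F]_{r_1}\le\zeta .\tag{4}$$

The *echo* $z_j(F)$ is $\Phi_F^{-t_j}(y_j)$, computed with error at most $\eta$. We write $|v|_r$ for the root mean square of vectors $v_j$ over the training indices with $x_j\in B_r$. A vector field is identified with its values at these points.

**Procedure $\mathrm{Refine}(r,F_{\rm ref})$.** Let $F_0$ minimize
$$\mathcal E(F)=\|F\|_*^2+\zeta^{-2}[F-F_{\rm ref}]_r^2$$
over $\Pi_D$. For $i=0,1,\dots$, as long as $2^{-i}\ge4\nu$, set
$$v_j=X_{F_i}(x_j)+\frac{z_j(F_i)-x_j}{t_j},\qquad F_{i+1}=\operatorname*{arg\,min}_{F\in\Pi_D}\Big\{\mathcal E(F)+4^i\,|X_F-v|_r^2\Big\}.\tag{5}$$
Abandon the run if $B_r$ contains no training point or if an iterate has $\|F_i\|_*>A$. Otherwise return the last iterate.

Each step (5) is a regularized gradient HB interpolation, that is, one linear system.

**Algorithm.** For every $F_{\rm ref}\in\mathcal G$, compute the candidate $\mathrm{Refine}(b,\mathrm{Refine}(r_1,F_{\rm ref}))$. Among the runs that are not abandoned, return the candidate $\widehat H$ with the smallest residual $\max_j|z_j(\widehat H)-x_j|$ on the validation data.

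### 2.2 Convergence and complexity

In both theorems, $K$, $K'$ and the exponents in the operation counts depend only on $n,\rho,a,b$. We count arithmetic operations and comparisons of real numbers.

**Theorem 1 (Recovery from arbitrarily large steps).** Let $H$ be admissible and $T>1$. In Scenario B, take $M=\lceil K'\Lambda^{2n}\rceil$. The algorithm uses $\Lambda^{O(1)}$ operations. With probability at least $1-\delta$, its output satisfies
$$\sup_Q|\nabla\widehat H-\nabla H|\le\varepsilon,\qquad \sup_{x\in\Omega,\ |t|\le T}\big|\Phi_{\widehat H}^t(x)-\Phi_H^t(x)\big|\le\varepsilon,$$
and $|H(\Phi_{\widehat H}^t(x))-H(x)|\le\varepsilon$ for all $x\in\Omega$ and all $t\in\mathbb R$.

**Theorem 2 (One fixed step).** Let $H$ be admissible. In Scenario A, take $M=\lceil(\Lambda/\delta)^{K'}\rceil$. The algorithm uses $(\Lambda/\delta)^{O(1)}$ operations. There is a resonance set $\mathcal R=\mathcal R(H,E,\varepsilon,\delta)$, of measure at most $\delta$ in each interval $(\ell-1,\ell]$, $\ell=2,3,\dots$, with the following property. For every $T>1$ outside $\mathcal R$, with probability at least $1-\delta$,
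$$\big|\Phi_{\widehat H}^T(x)-\Phi_H^T(x)\big|\le\varepsilon$$
for all $x\in\Omega$ outside a set of volume at most $\delta\operatorname{vol}(\Omega)$.

**Remark 1.** The predictor is a Hamiltonian flow and hence exactly symplectic. In Scenario A, no method can identify $H$ in general. Indeed, if $H$ depends only on $|x|^2$, then $H$ and $H+\pi|x|^2/T$ have the same time-$T$ map.

## 3 On the Recovery of the Hamiltonian

We first show that conservation between distant snapshots forces conservation at every instant. Throughout this section, $K'$ is chosen large after $K$.

**Theorem 3 (Conservation implies commutation).** In the setting of Theorem 1, or of Theorem 2 with a suitable set $\mathcal R$ and $T\notin\mathcal R$, the following holds with probability at least $1-\delta/10$:
$$\|\{F,H\}\|_{C^1(Q)}\le C\eta^\theta\|F\|_*\qquad\text{for all }F\in\Pi_D.\tag{6}$$

*Proof.* Let $\|F\|_*=1$, and put $g=\{F,H\}$ and $f_F(x,t)=F(\Phi_H^t(x))-F(x)$. The functions $f_F$, $F\in\Pi_D$, form a space of dimension at most $N$. By (1) and the noise bound, $\operatorname{rms}(f_F)\le C\eta$ on the training data.

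It suffices to show that $|g|\le C\sqrt\eta$ on a subset of $Q$ of volume at least $c$. Lemma 1(b) then gives $\sup_Q|g|\le C\eta^\theta$, and (6) follows from $\|g\|_{C^1(Q)}^2\le C\|g\|_{C^0(Q)}\|g\|_{C^2(Q)}$.

*Scenario B.* By Lemma 2 with $\beta=\frac14$, we have $|f_F|\le C\eta$ on at least half of $S\times[T,T+1]$. Moreover, $\partial_tf_F=g\circ\Phi_H^t$ and $|\partial_t^2f_F|\le C$. Applying Lemma 3 for each $x$ gives $|g(\Phi_H^t(x))|\le C\sqrt\eta$ on at least a quarter of $S\times[T,T+1]$. For some $t$, this holds on at least a quarter of $S$. Since $\Phi_H^t$ preserves volume, the claim follows.

*Scenario A.* Let $\mu$ be the normalized volume on $\Omega$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

On a convex body containing a ball of radius $b$, a polynomial $h$ of degree $k$ satisfies Markov's inequality $\sup|\nabla h|\le(2k^2/b)\sup|h|$ [15]. For a body inside $Q$, it follows that $|h|$ is at least half its maximum on a subset of volume $ck^{-2d}$. The cone condition therefore gives $\|h\|_{C^1(\Omega)}\le Ck^{d+2}\|h\|_\mu$. The polynomial $\{F,H_D\}$ has degree at most $2D$ and is within $C\eta$ of $g$ in $C^1$. Hence, for some $W=CD^{d+2}\ge1$,
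$$\sup_\Omega\max\big\{|g|,\ |\{g,H\}|\big\}\le W\max\{\|g\|_\mu,\eta\}.\tag{7}$$

Composition with $\Phi_H^t$ is a unitary group on $L^2(\mu)$. Let $\sigma_h$ denote the spectral measure of $h$. Let $\sigma=\sum_i\sigma_{e_i}$, where $(e_i)$ is an orthonormal basis of the space of all $\{F,H\}$ with $F\in\Pi_D$. The mass of $\sigma$ is at most $N$, and Cauchy–Schwarz gives $\sigma_g\le\|g\|_\mu^2\,\sigma$. Since $f_F=\int_0^Tg\circ\Phi_H^s\,ds$,
$$\|f_F\|_\mu^2=\int m_T(\lambda)^2\,d\sigma_g(\lambda),\qquad m_T(\lambda)=\Big|\int_0^Te^{i\lambda s}\,ds\Big| .$$
Define
$$\xi=\frac{\delta}{24NW},\qquad I_T=\{\lambda:|\lambda|\le2W,\ m_T(\lambda)\le\xi\},\qquad \mathcal R=\{T>1:\sigma(I_T)>\tfrac14\}.$$
On each interval $(\ell-1,\ell]$, the quantities $D,N,W,\xi,\sigma$ do not depend on $T$. We have $m_T(0)=T>\xi$, and $m_T(\lambda)\ge\frac2\pi\operatorname{dist}(T,\frac{2\pi}\lambda\mathbb Z)$ for $\lambda\ne0$. So for fixed $\lambda$, the steps in this interval with $\lambda\in I_T$ have measure at most $6W\xi$. By Fubini's theorem and Markov's inequality, $\mathcal R$ has measure at most $24NW\xi=\delta$ in the interval.

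Now let $T\notin\mathcal R$, and suppose $\|g\|_\mu\ge\eta$. We have $\int\lambda^2d\sigma_g=\|\{g,H\}\|_\mu^2$, so by (7) at most a quarter of the mass of $\sigma_g$ lies in $\{|\lambda|>2W\}$. At most another quarter lies in $I_T$. Thus
$$\|f_F\|_\mu^2\ge\tfrac12\xi^2\|g\|_\mu^2,\qquad \sup_\Omega|f_F|\le TW\|g\|_\mu .$$
These two bounds imply
$$\mu\big(|f_F|>\tfrac12\xi\|g\|_\mu\big)\ge\frac{\xi^2}{4T^2W^2}=:3\beta .$$
The number $\beta$ does not depend on $F$, and $1/\beta\le(CD/\delta)^C$. So $M$ is large enough for Lemma 2 with this $\beta$, which forces $\frac12\xi\|g\|_\mu\le C\beta^{-1/2}\eta$. Whether or not $\|g\|_\mu\ge\eta$, (7) and (2) now give $\sup_\Omega|g|\le(CD/\delta)^C\eta\le\sqrt\eta$. ∎

In [1], a separable ansatz is ruled out because the flow increments are not separable. With the conservation functionals this obstacle disappears.

**Corollary 1 (Known kinetic energy).** Let $H=\frac\gamma2|p|^2+V(q)$ be admissible, with $\gamma>0$ known. In Scenario B, take
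$$D=\lceil K\log(1/\varepsilon)\rceil,\qquad M=\big\lceil K'\big(\log^n(1/\varepsilon)+\log(1/\delta)\big)\big\rceil,$$
where $K,K'$ may depend on $\gamma$ but not on $T$. Let $\widehat V$ minimize $\|\frac\gamma2|p|^2+\widehat V\|_*$ among polynomials in $q$ of degree at most $D$. Then $\sup|\nabla\widehat V-\nabla V|\le\varepsilon$ on $[-1,1]^n$ with probability at least $1-\delta$.

*Proof.* The argument for Scenario B used neither the size of $T$ nor (2). It applies to the polynomials in $q$ alone, a space of dimension at most $(D+1)^n$. The function $F=\widehat V-V_D$ satisfies $\|F\|_*\le2A_0$ and $\{F,H\}=\gamma\,p^\top\nabla_qF$. Take for $p$ the coordinate unit vectors in (6), and use (1). ∎

For general $H$, we use (6) to cancel the two flows against each other.

**Lemma 4 (Echo identity).** Assume (6). There is a constant $\theta_1\in(0,\frac12]$ such that the following holds with $\nu=\eta^{\theta_1}$. If $F\in\Pi_D$, $\|F\|_*\le A$, $x\in\Omega$, $0\le t\le T+1$ and $|y-\Phi_H^t(x)|\le\eta$, then
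$$\big|\Phi_F^{-t}(y)-\Phi_{H-F}^t(x)\big|\le\nu/2 .$$
In particular, $|z_j(F)-\Phi_{H-F}^{t_j}(x_j)|\le\nu$.

*Proof.* Put $G=H-F$. Along the flows of $F$ and $G$, the energy $H$ changes at a rate of at most $C\eta^\theta$. Consider any concatenation of forward or backward trajectories of $H$, $F$ and $G$ that starts within $\eta$ of $\Omega$ and lasts at most $3(T+1)$. By (2) it stays in $\{H\le E+a/2\}$, and hence at distance at least $c$ from $\partial Q$. All flows below are therefore defined, and Grönwall's inequality applies on the convex set $Q$.

Let $e(s,z)=D\Phi_F^s(z)X_G(z)-X_G(\Phi_F^s(z))$. Then $e(0,z)=0$ and
$$\partial_se=DX_F\,e+(DX_F\,X_G-DX_G\,X_F)=DX_F\,e+X_{\{F,H\}},$$
with the coefficients evaluated at $\Phi_F^s(z)$. By (6), $|e|\le Ce^{CT}\eta^\theta$.

The curve $w(s)=\Phi_F^s(\Phi_G^s(x))$ satisfies $w'=X_H(w)+e(s,\Phi_G^s(x))$ and $w(0)=x$. Hence $|w(t)-y|\le Ce^{CT}\eta^\theta$. Applying $\Phi_F^{-t}$ costs another factor $e^{CT}$, and (2) completes the proof. ∎

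Exponential factors thus multiply only the commutation defect and the noise. They do not multiply $H-F$, so the iteration can start from an error of order $1/T$.

**Theorem 4 (Linear convergence of the echo iteration).** Assume (6). Let $r\in\{r_1,b\}$, let $B_r$ contain a training point, and let $[H-F_{\rm ref}]_r\le\zeta$. Then $\mathrm{Refine}(r,F_{\rm ref})$ is not abandoned, and its output $F$ satisfies $|X_F-X_H|_r\le8(A+1)\nu$.

*Proof.* By (1)–(3), we have $[H-H_D]_r\le C\eta/r\le\zeta$ and $\sup_Q|X_H-X_{H_D}|\le\nu$. Hence $\mathcal E(H_D)\le A_0^2+4=A^2-1$. We prove by induction that
$$\mathcal E(F_i)\le A^2,\qquad |X_H-X_{F_i}|_r\le2(A+1)2^{-i}.\tag{8}$$

The first inequality implies $\|F_i\|_*\le A$. For $G=H-F_i$ it also implies $[G]_r\le(A+1)\zeta$, so (3) gives
$$|X_G|\le\frac{\vartheta r}{T+1},\qquad \|DX_G\|_2\le\frac{\vartheta}{T+1}\qquad\text{on }B_{2r}.\tag{9}$$
For $i=0$, the first inequality in (8) holds by minimality, and the second follows from (9).

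Assume (8) for some $i$ with $2^{-i}\ge4\nu$. By (9), the $G$-trajectory of $x_j\in B_r$ stays in $B_{2r}$ up to time $T+1$. Its velocity $u$ solves $u'=DX_G\,u$. It therefore differs from $X_G(x_j)$ by at most $(e^\vartheta-1)|X_G(x_j)|\le2\vartheta|X_G(x_j)|$. By Lemma 4 and $t_j\ge1$,
$$|v-X_H|_r\le2\vartheta|X_G|_r+\nu\le2^{-i-1}+\nu .$$
Both $|v-X_H|_r$ and $|v-X_{H_D}|_r$ are thus at most $2^{-i}$, and the objective in (5) is at most $A^2$ at $H_D$. By minimality, $\mathcal E(F_{i+1})\le A^2$ and $|X_{F_{i+1}}-v|_r\le A2^{-i}$. This proves (8) for $i+1$. The last index satisfies $2^{-i}<4\nu$, which gives the claim. ∎

**Proof of Theorems 1 and 2.**

*Step 1: the samples.* Let $k=\lceil C_1\log(T+1)\rceil$, where the constant $C_1$ is fixed in Step 2. The expected number of training points in $B_r$ is at least $Mr^d$. For $r=r_1$ this is at least $cK'\Lambda^{d/2}\ge cK'\Lambda$, while $\dim\Pi_{2k}\le C\Lambda$. For $r=b$ it is at least $cK'\Lambda^d$.

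By Chernoff's bound, each count is at least half its mean with probability at least $1-\delta/10$. Given their number, the points in a cube are independent and uniform. We apply Lemma 2 with $\beta=\frac14$ to $\Pi_{2k}$ on $B_{r_1}$ and to $\Pi_D$ on $B_b$. These events and (6) hold together with probability at least $1-\delta/2$. We assume them from now on.

*Step 2: from the small cube to the fixed cube.* Choose $F_{\rm ref}\in\mathcal G$ as in (4), and let $F^{(1)}=\mathrm{Refine}(r_1,F_{\rm ref})$. Let $f$ be a first partial derivative of $H-F^{(1)}$. Then $|f|\le C$ on $U$, and $|f|_{r_1}\le C\nu$ by Theorem 4.

On $B_{r_1}$, the function $f$ is within $C(r_1/r_0)^{2k}$ of its Taylor polynomial of degree $2k$. By Step 1, $|f|\le C(\nu+(r_1/r_0)^{2k})$ on half of $B_{r_1}$. Lemma 1(a) and $r_1\le r_0^2/2$ give
$$\sup_{P_{4b}}|f|\le C\big(r_1^{-k}\nu+2^{-k}\big).$$
Here $r_1^{-k}\le\exp(C\log^2(T+1))\le e^{C\Lambda}$. We choose first $C_1$ and then $K$ large. Then (3) yields $[H-F^{(1)}]_b\le\zeta$.

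*Step 3: an accurate candidate.* Theorem 4 now applies to $F^{(2)}=\mathrm{Refine}(b,F^{(1)})$. By (1) and Step 1 for $\Pi_D$, each partial derivative of $H-F^{(2)}$ is at most $C\nu$ on half of $B_b$. Lemma 1(b) gives
$$\sup_Q|\nabla(H-F^{(2)})|\le C\nu^\theta .$$
By Lemma 4, the validation residual of $F^{(2)}$ is at most $\nu+C(T+1)\nu^\theta\le\nu^{\theta/2}=:\nu_1$.

*Step 4: selection.* The residual of $\widehat H$ is at most $\nu_1$ as well. By Lemma 4, the difference $G=H-\widehat H$ satisfies
$$|\Phi_G^t(x)-x|\le2\nu_1\tag{10}$$
at every validation input $(x,t)$.

The candidates are independent of the validation data. Suppose a candidate violates (10) on a set of inputs of probability greater than $\beta$. It then satisfies (10) at all validation inputs with probability at most $e^{-\beta M}$. Take $\beta=\delta$ in Scenario A and $\beta=\frac12$ in Scenario B. In both cases $|\mathcal G|e^{-\beta M}\le\delta/2$. With overall probability at least $1-\delta$, the output therefore satisfies (10) outside a set of inputs of probability at most $\beta$.

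*Step 5: Scenario A.* Wherever (10) holds, Lemma 4 gives $|\Phi_{\widehat H}^{-T}(\Phi_H^T(x))-x|\le3\nu_1$. Applying $\Phi_{\widehat H}^T$ gives $|\Phi_H^T(x)-\Phi_{\widehat H}^T(x)|\le3e^{CT}\nu_1\le\varepsilon$.

*Step 6: Scenario B.* Apply Lemma 3 to $u(t)=\Phi_G^t(x)-x$. On at least a quarter of $S\times[T,T+1]$, both (10) and $|X_G(\Phi_G^t(x))|\le C\sqrt{\nu_1}$ hold. Hence $|X_G|\le C\sqrt{\nu_1}$ on at least a quarter of $S$. Lemma 1(b) gives $\sup_Q|\nabla G|\le C\eta^\theta\le\varepsilon$.

Along a trajectory of $\widehat H$, the change of $H$ equals the change of $G$. This is at most $C\eta^\theta\le\min\{\varepsilon,a/2\}$. A trajectory starting in $\Omega$ therefore never reaches $\partial Q$, and the energy bound holds for all times. For $|t|\le T$, Grönwall's inequality bounds the flow error by $Ce^{CT}\eta^\theta\le\varepsilon$.

*Step 7: cost.* There are $(CT)^C$ runs with $O(D)$ iterations each. An iteration assembles and solves one linear system of size $N$ and computes at most $M$ echoes.

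If $\|F\|_*\le A$, then $X_F$ is holomorphic and bounded on $U$. Its trajectories from $Q$ therefore extend boundedly to complex times $|s|\le c$. The Taylor method with $O(T)$ steps of length at most $c/2$ and order $\ell$ has global error at most $Ce^{CT}2^{-\ell}$. An order $\ell=O(D)$ makes this at most $\eta$. Since $X_F$ is a polynomial, truncated power series arithmetic performs each step in $D^{O(1)}$ operations. The total cost is polynomial in $D$ and $M$. ∎

In summary, conservation reduces the search to Hamiltonians that nearly commute with $H$. Among these, the accuracy needed to start the iteration is only polynomial in $1/T$.

## 4 On the Optimality of the Sample Size

We now show that no method can use essentially fewer samples than Theorem 1, whatever its computing time. In this section $\delta=\frac14$ and $\varepsilon\le\frac1{40}$.

**Theorem 5 (Matching lower bound).** For all $n$ and $\rho$ there are $a,b,x_*$ with the following property. For every $K$ there are $c_K,\Lambda_0>0$ such that the following holds whenever $\Lambda\ge\Lambda_0$. Draw $M\le c_K\Lambda^{2n}$ triples in Scenario B with $S=B_b$, and let the errors be independent and uniform in a ball of radius at least $e^{-K\Lambda}$. Then for every estimator $(\Psi^t)_{0\le t\le T}$ of the flow there is an admissible $H$ for which
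$$\sup_{x\in\Omega,\ 0\le t\le T}|\Psi^t(x)-\Phi_H^t(x)|>\varepsilon$$
with probability at least $\frac25$.

*Proof.* We move a saddle point by a change of variables that the data cannot detect. We may assume $M\ge1$.

*The base system.* Let
$$H_0=\gamma\Big(\tfrac12|p|^2+\big(q_1^2-\tfrac14\big)^2+\tfrac12\sum_{i\ge2}q_i^2\Big),$$
where $\gamma\in(0,1]$ is so small that $\|H_0\|\le\frac12$. Take $E=\gamma/4$, $a=\gamma/8$, $\lambda=\gamma/2$ and $x_*=(\frac12,0,\dots,0)$. The origin is an equilibrium with energy $\gamma/16$, and $H_0\ge\gamma/2$ on $\partial Q$.

The point $x_*$ is a nondegenerate minimum, so nearby trajectories stay nearby. The linearization at $x_*$ is skew for the inner product given by $\nabla^2H_0(x_*)$. Hence, for small $b$,
$$|\Phi_{H_0}^t(x)-\Phi_{H_0}^t(x')|\le Ce^{\lambda t/4}|x-x'|\qquad(x,x'\in B_{2b},\ t\ge0).\tag{11}$$

*A function vanishing on the data.* Regard $Q$ as a torus, and consider $M$ independent points with a common density bounded by $C$. We claim that, with probability at least $0.98$, they are zeros of a real trigonometric polynomial $u$ of degree at most $m=\lceil CM^{1/d}\rceil$ in each variable, with $\sup_Q|u|=1$ and $|u(0)|\ge e^{-Cm}$.

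By rejection sampling, with probability at least $0.99$ the points are among $\lceil CM\rceil$ independent uniform points. Counting dimensions gives a normalized $u$ that vanishes at all the uniform points. It is bounded by $e^{Cm}$ on $U$. By Lemma 1(b), $|u|\ge e^{-Cm}$ on at least $99\%$ of the torus, with a larger $C$. By translation invariance, the probability that some such $u$ satisfies $|u(z)|\ge e^{-Cm}$ does not depend on $z$. Averaging over $z$ shows that it is at least $0.99$, which proves the claim.

Apply the claim to the points $x_j$ and to the points $y_j^0=\Phi_{H_0}^{t_j}(x_j)$. The latter have bounded density because the flow preserves volume. With probability at least $0.96$, we obtain polynomials $u$ and $v$ for the two sets. Condition on inputs for which this happens.

Choose an even integer $k$ with $\lambda(k-1)/4\ge K+1$. Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $2km+1$ in each variable, normed by the supremum over $P_{2\rho+2}(0)$. Let $Z\in\mathcal T$ be the positive multiple of
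$$(uv)^k\sin\big(\pi(p_1-q_1)\big)$$
with norm one. It vanishes to order $k$ at all $x_j$ and $y_j^0$. Moreover, $X_Z(0)=\beta e$, where $e$ has $q_1=p_1=1$ and all other entries zero, and $\beta\ge e^{-Ckm}$. For small $c_K$ and large $\Lambda_0$, we have $\beta\ge e^{-\lambda\Lambda/8}$ and $\dim\mathcal T\le\Lambda^d$.

*Two Hamiltonians.* Put $s=e^{-\lambda\Lambda/2}$ and $\omega=s/(100\dim\mathcal T)$. Draw $G$ uniformly from the ball of radius $s$ in $\mathcal T$, independently of the inputs, and let $G'=G+\omega Z$. Both laws contain the ball of radius $s-\omega$ in their support, so their total variation distance is at most $0.01$.

Define $h_G=\Phi_G^1$ and $H_G=H_0\circ h_G$. Since $|h_G-\mathrm{id}|\le Cs$ on $P_{2\rho}(0)$, we have $\|H_G-H_0\|\le Cs$. So $H_G$ is admissible for large $\Lambda_0$. Its flow is $h_G^{-1}\circ\Phi_{H_0}^t\circ h_G$. The same statements hold for $G'$.

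*The data are almost the same.* For $r\ge s$, the maps $h_G^{\pm1}$ and $h_{G'}^{\pm1}$ differ by at most $C_kr^{k-1}$ within distance $r$ of any $x_j$ or $y_j^0$. By (11), the middle map $\Phi_{H_0}^{t_j}$ expands distances near $x_j$ by at most $Cs^{-1/2}$. The two images of $x_j$ after the middle map are thus within $C\sqrt s$ of $y_j^0$ and within $C_ks^{k-3/2}$ of each other. It follows that
$$\big|\Phi_{H_G}^{t_j}(x_j)-\Phi_{H_{G'}}^{t_j}(x_j)\big|\le C_ks^{(k-1)/2}\le C_ke^{-(K+1)\Lambda}.$$
The two laws of the noisy outputs therefore have total variation distance at most $C_kMe^{-\Lambda}\le0.01$.

*The flows are different.* The point $x=h_G^{-1}(0)$ lies in both energy domains and is an equilibrium of $H_G$. Subtracting the differential equations for $G$ and $G'$ gives
$$w:=h_{G'}(x)=\omega\big(\beta e+O(s)\big).$$
Since $s/\beta\le e^{-3\lambda\Lambda/8}$, the coordinates $q_1,p_1$ of $w$ are positive and their sum is at least $\omega\beta$. Under $H_0$ they obey $\dot q_1=\gamma p_1$ and $\dot p_1=\gamma(q_1-4q_1^3)$. So $q_1+p_1$ grows at an exponential rate of at least $\lambda$ until $q_1=\frac14$. The map $h_{G'}$ is $2$-Lipschitz, and hence
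$$\sup_{0\le t\le T}\big|\Phi_{H_{G'}}^t(x)-x\big|\ge\min\big\{\tfrac1{16},\ c\,\omega\beta e^{\lambda T}\big\}>2\varepsilon .$$
The last inequality holds for large $\Lambda_0$, because $\omega\beta e^{\lambda T}/\varepsilon\ge c\Lambda^{-d}e^{3\lambda\Lambda/8}$.

*Conclusion.* No estimate is $\varepsilon$-accurate for both $H_G$ and $H_{G'}$. The two conditional success probabilities therefore sum to at most $1.01$. Averaging over $G$ bounds the mean conditional success probability by $0.51$. Including the exceptional inputs gives at most $0.55$. The law of $G$ does not depend on the inputs, so some fixed $G$ has failure probability at least $0.45$. ∎

## 5 Conclusion and Outlook

For analytic Hamiltonian systems, a large macro step does not make learning exponentially hard. With steps drawn from $[T,T+1]$, the number of snapshot pairs needed to predict up to time $T$ is of exact order $(T+\log(1/\varepsilon))^{2n}$. A polynomial-time sequence of generalized interpolation problems attains this order, whether the motion is regular, chaotic or mixed.

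The results have three limitations. First, the constants and the exponent of the running time grow with $n$, and we have not tested the algorithm numerically. Second, apart from Corollary 1, the data must have $O(T+\log(1/\varepsilon))$ correct digits. This suits simulated data better than measurements, although near a saddle the initial state of a prediction needs the same order of precision. Third, the theorems concern training: the predictor is evaluated by integrating $\widehat H$ rather than by one implicit step.

It remains open whether the resonance set in Theorem 2 can be removed, and how much noise can be tolerated when the kinetic energy is unknown.

## Appendix

**Proof of Lemma 1.** (a) Let $h$ be the Taylor polynomial of $f$ of degree $k$ at $x$. Cauchy's estimates on complex lines through $x$ give $|f-h|\le(R/r_0)^k$ on $P_R(x)$ for $R\le r_0/2$.

The Remez inequality of Brudnyi and Ganzburg [16] bounds a polynomial of degree $k$ on a convex body by $(4d/m)^k$ times its supremum on any subset of relative volume $m$. Thus
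$$\sup_{B_r(x)}|h|\le(4d/m)^k\big(s+(r/r_0)^k\big).$$
Expand $h$ in the Chebyshev basis of $B_r(x)$. There are at most $(k+1)^d$ coefficients, each bounded by $2^d\sup_{B_r(x)}|h|$. Each basis polynomial is bounded by $(3R_m/r)^k$ on $P_{R_m}(x)$. Since $2^d(k+1)^d\le4^{dk}$,
$$\sup_{P_{R_m}(x)}|h|\le\Big(\frac{r_0}{2r}\Big)^k\big(s+(r/r_0)^k\big)\le r^{-k}s+2^{-k}.$$
The Taylor remainder adds at most $2^{-k}$.

(b) We may assume that $s$ is small. Divide $Q$ into congruent cubes of a fixed half-width $r\le R_m/3$. In one of them the given set has relative volume at least $m$. Part (a) with $k=\lceil\log(1/s)/\log(2/r)\rceil$ gives $|f|\le Cs^\theta$ on this cube and its neighbors. A bounded number of repetitions covers $Q$. ∎

**Proof of Lemma 2.** Each set $\{|f|>s\}$ is a union of two positivity sets of functions in $V+\mathbb R$. These sets therefore form a class of Vapnik–Chervonenkis dimension $O(\dim V+1)$.

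For a class of dimension $v$ and $m$ samples, the empirical and true measures differ uniformly by at most $C\sqrt{(v+\log(1/\delta))/m}$ with probability at least $1-\delta/10$. This is [17, Theorem 8.3.23] combined with the bounded differences inequality. Under our assumption the difference is at most $\beta$. By Markov's inequality, the set $\{|f|>\beta^{-1/2}\operatorname{rms}(f)\}$ has empirical measure at most $\beta$. ∎

**Proof of Lemma 3.** Put $v=32\sqrt{Ls}$. Divide the interval into at most $2L/v+1$ pieces of length at most $v/(2L)$. Suppose a piece contains a point $t_0$ with $|u'(t_0)|\ge v$. The component of $u$ along $u'(t_0)$ then has derivative at least $v/2$ on the whole piece. So $|u|\le s$ holds there on a set of measure at most $4s/v$. The total is at most $8Ls/v^2+4s/v<\frac14$. ∎
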